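# Range and Capacity of Stable Context-Dependent Logo Matching in Clutter

Claude

*Autonomous unpublished manuscript*

***Abstract*—The context-dependent similarity of Sahbi, Ballan, Serra and Del Bimbo is meant to resolve ambiguous matches by diffusing evidence through local contexts. We determine how far this can go under any choice of weights. Fix the numbers of sectors and bands, and let every context disc contain at most $\Delta$ interest points. We consider all stable solutions, which include all local minimizers of the energy and all attracting fixed points of the recursion. We prove that (i) any two matches that overcome a descriptor ambiguity of at least $C\Delta^2$ are at most four hops apart, and (ii) if descriptors are uninformative and the test image has more than $C\Delta^2$ points, then only $O(\Delta^{7/4})$ test points are matched, however large the logo is. With at least eight sectors and two bands, an explicit planar logo has a local minimizer showing that neither the four hops nor the exponent $7/4$ can be improved. With non-geometric adjacency matrices, the same energy can match $\exp(\Omega(\sqrt\Delta))$ points.**

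***Index Terms*—Context-dependent kernel, logo recognition, lower bounds, neighborhood systems.**

## I. Introduction and Related Work

Logos often consist of repeated strokes and corners, so a local descriptor may resemble many points of a cluttered test image. Sahbi *et al.* [1] address this with a context-dependent similarity (CDS). Each interest point carries a disc divided into sectors and bands. A candidate match is reinforced by the candidates lying in corresponding cells, these are reinforced in turn, and so on.

Small discs are desirable, because they are cheap to process and constrain only local geometry. The recursion suggests that they might also be sufficient, since evidence could travel from disc to disc across a large logo. We ask how far it actually travels, and how many points it can identify.

### A. Related Work

CDS derives from the context-dependent kernels of [2]. Two guarantees are stated in [1]. The first gives uniqueness and convergence when the context weight is small. The second says that, with uninformative descriptors, the probability of a correct match tends to one as the logo size $n$ grows. It uses a binomial model in which a context holds on the order of $n$ points, so it does not address contexts much smaller than the logo. Wang [3] recently found the sharp Euclidean spectral threshold for uniqueness of general softmax fixed points. Our bounds hold on both sides of any such threshold.

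Quadratic matching on the simplex is known to favor sparse solutions [4], [5]. The reason goes back to Motzkin and Straus [6], whose program attains its maximum on a clique. This is the closest precedent for our localization result, and our example uses their mass-shifting argument. Sparsity does not settle the question for CDS, however. Its solutions have full support, and its decision rule renormalizes each row, so a row of exponentially small mass can still produce a match. Most matches in our example are of this kind. Recovery results for simplex and related relaxations [7], [8] concern convex objectives and random inputs.

Our proofs use several established ideas. Dense semi-algebraic graphs contain large complete bipartite subgraphs, found by partitioning space [9]. We adapt this idea, replacing density by stability through a version of the expander mixing lemma [10]. We also use disc separators [11] and Clarkson–Shor sampling [12]. Our counting lemma is a labelled bound on neighborhood complexity, which is linear in every class of bounded expansion [13]. Here the dependence on $\Delta$ is what has to be determined.

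### B. Paper Contribution and Organization

We prove upper bounds on the *range* and the *capacity* of stable CDS solutions, together with an example attaining both. To our knowledge, no earlier bound on either quantity was uniform in the context weight and independent of the logo size. For uninformative descriptors in heavy clutter, it follows that a stable solution needs contexts of $\Omega(n^{4/7})$ points to match a constant fraction of an $n$-point logo correctly. This order suffices for some logos.

Section II fixes the model. Section III states the upper bounds. Section IV constructs the extremal logo and shows that both stability and geometry are needed. The remaining proofs are in the appendices.

## II. Context-Dependent Similarity

Let $\mathcal S_X$ be the $n$ interest points of a reference logo and $\mathcal S_Y$ the $m$ points of a test image. Points of one image have distinct positions in the plane.

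### A. Context

A point $z$ has a position, also written $z$, an orientation, and a radius $r(z)>0$ proportional to its scale. Its closed disc $B(z)$ is divided into $N_r$ bands of equal width and $N_a$ sectors, giving $q=N_aN_r$ cells.

Sector boundaries make angles with the orientation that are multiples of $\omega$. Here $\omega=2\pi/N_a$ for oriented angles and $\omega=\pi/N_a$ for unoriented ones; our results hold under both conventions. A fixed rule assigns each boundary point to one cell.

For two points of one image, let $c(z,z')\in\{1,\dots,q\}$ be the cell of $z$ containing $z'$. Put $c(z,z')=0$ if $z'=z$ or $z'\notin B(z)$. Let $e_j$ be the orientation vector of $z$ rotated by $j\omega$. Then $c(z,z')$ is determined by the signs of the $J=N_a+N_r+2$ quantities

$$|z'-z|^2-\Big(\frac{\rho\, r(z)}{N_r}\Big)^2,\qquad \det(e_j,z'-z),\qquad \langle e_0,z'-z\rangle, \tag{1}$$

where $0\le\rho\le N_r$ and $0\le j<N_a$.

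An image has *context size at most $\Delta$* if each $B(z)$ contains at most $\Delta$ of its points, counting $z$. Its *context graph* joins two points when one lies in the disc of the other. A *hop* is an edge of this graph. Implicit constants depend only on $N_a$ and $N_r$.

### B. Similarity Design

A *pair* is an element of $\mathcal S_X\times\mathcal S_Y$. For $a=(x,y)$ and $b=(x',y')$, write $a\to b$ if $c(x,x')=c(y,y')\ne0$, and set

$$W_{ab}=\mathbb 1_{\{a\to b\}}+\mathbb 1_{\{b\to a\}}\in\{0,1,2\}.$$

In the notation of [1], $W=\sum_{\theta,\rho}(\mathbf P_{\theta,\rho}\otimes\mathbf Q_{\theta,\rho}+\mathbf P'_{\theta,\rho}\otimes\mathbf Q'_{\theta,\rho})$. Pairs with $W_{ab}>0$ are *adjacent*. We write $W(\xi,\eta)=\sum_{a,b}W_{ab}\xi_a\eta_b$.

Given descriptor distances $D_a\ge0$ and weights $\alpha,\beta>0$, CDS minimizes

$$E(K)=\sum_aK_aD_a+\beta\sum_aK_a\log K_a-\frac\alpha2W(K,K) \tag{2}$$

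over probability vectors $K$ on the pairs.

### C. Stable Solutions

Put $\gamma=\alpha/\beta$. The recursion of [1] is

$$K\longmapsto \frac{G}{\sum_bG_b},\qquad G_a=e^{-D_a/\beta+h_a},\qquad h=\gamma WK. \tag{3}$$

For a fixed point $K$, define $u=\gamma K$ and $\|\xi\|^2=\sum_a\xi_a^2/u_a$. We call $K$ *stable* if

$$W(\xi,\xi)\le\|\xi\|^2\qquad\text{whenever }\sum_a\xi_a=0. \tag{4}$$

Every local minimizer of (2) is stable. It is positive because $t\log t$ has slope $-\infty$ at zero, and the fixed-point equation and (4) are its first- and second-order conditions.

Every attracting fixed point of (3) is also stable. On zero-sum vectors, the Jacobian $\gamma(\operatorname{diag}K-KK^{\top})W$ is self-adjoint for $\|\cdot\|$, with quadratic form $W(\xi,\xi)$. If (4) fails, it has an eigenvalue larger than one.

## III. Limits of Logo Detection and Recognition

Following [1], a pair $(x,y)$ is a *match* if

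$$K_{x,y}\ge\sum_{y'\ne y}K_{x,y'}. \tag{5}$$

The logo is detected when more than $\tau n$ matches are found in $\mathcal S_Y$, for a fixed $\tau\in(0,1]$.

### A. Range and Capacity

Define the *ambiguity* of $(x,y)$ as $\sum_{y'\ne y}e^{-D_{x,y'}/\beta}$, the total context-free similarity of its competitors. It equals $m-1$ when all descriptors coincide.

***Proposition 1 (range):*** There is a constant $C_0=C_0(N_a,N_r)$ with the following property. Let both images have context size at most $\Delta$. Let $D\ge0$ and $\alpha,\beta>0$ be arbitrary, and let $K$ be stable. Call a match *hard* if its ambiguity is at least $C_0\Delta^2$. Then:

(i) any two hard matches are at most four hops apart, in both images;

(ii) at most $1568\Delta^2$ logo points have a hard match.

*Proof:* See Appendix A. ∎

Being reached by the diffusion is not enough for a test point to be matched. It must also be distinguished from its competitors, and this lowers the exponent.

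***Proposition 2 (capacity):*** Under the same assumptions, put $R=(\max D-\min D)/\beta$. If $m-1\ge C_0e^R\Delta^2$, then $O(e^R\Delta^{7/4})$ points of $\mathcal S_Y$ belong to a match.

*Proof:* See Appendix B. ∎

### B. Properties and Considerations

The uninformative descriptors assumed in [1, Sec. III-A] have $R=0$. Any unit-norm descriptors have $R\le2/\beta$, so for fixed $\beta$ the exponent $7/4$ applies to them too.

Distinct correct matches use distinct test points. Under the assumptions of Proposition 2, obtaining $\tau n$ correct matches therefore requires

$$\Delta=\Omega\big((\tau ne^{-R})^{4/7}\big).$$

Even if wrong and many-to-one matches are counted, Proposition 1(ii) excludes detection under these assumptions once $\tau n\ge1568\Delta^2$. Neither conclusion depends on $\alpha$.

Our constant $C_0$ is very large: it is exponential in a power of $N_a+N_r$. The propositions describe how CDS scales, and make no numerical prediction for the experiments in [1].

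## IV. Extremal Logos

***Proposition 3 (sharpness):*** Let $N_a\ge8$, $N_r\ge2$, and let $k\ge2$ be an integer. There is a logo with context size at most $\Delta=8k^4$ and with $n=k^7+8k^4$ points, two of which are four hops apart, such that the following holds. For any $m\ge n$, let the test image be a copy of the logo together with $m-n$ isolated points, and let all descriptors coincide. For all sufficiently large $\alpha/\beta$, some local minimizer of (2) matches every logo point to its copy.

For general large $\Delta$, take $k=\lfloor(\Delta/8)^{1/4}\rfloor$. Thus, for these cell layouts, $R=0$ and $m-1\ge C_0\Delta^2$, **the largest possible number of correct matches of a stable solution is $\Theta(\Delta^{7/4})$, and the largest possible distance between two matches is exactly four hops.** The next two subsections prove Proposition 3.

### A. Setting

The logo consists of *anchors*, *markers* and *probes*. Anchors identify markers, and markers identify probes. A probe has four geometric parameters, which allows $4k$ markers to identify $k^4$ probes.

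***Lemma 1:*** There is a *cluster* of $4k$ markers below the horizontal axis, with distinct abscissae, and $k^4$ probes above it, such that:

(a) every probe has all the markers in its disc, at least one of them in its innermost band;

(b) any two probes place some marker in different cells.

*Proof:* Start with a probe at $p_0=(0,1)$, of radius $4N_r$. Choose its orientation angle $o$ so that the rays at angles $\omega,2\omega,3\omega$ have unit directions $v_1,v_2,v_3$ with arguments $-\pi/2-\omega$, $-\pi/2$, $-\pi/2+\omega$. Since $\omega\le\pi/4$, each ray separates two different sectors. Let $v_4$ be the unit vector with argument $-\pi/2+\omega/2$.

Consider the four short segments

$$p_0+2v_i+tv_i^\perp\quad(i=1,2,3),\qquad p_0+(4+t)v_4,$$

where $|t|$ is small. They lie below the axis and inside the disc. The first three lie in the innermost band and cross the three rays. The fourth crosses the outer circle of that band.

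Now vary the position $p$, the orientation $o$ and the radius $r$. The four crossing parameters vary smoothly, and at the starting probe

$$dt_i=\langle v_i^\perp,dp\rangle+2\,do\quad(i\le3),\qquad dt_4=\langle v_4,dp\rangle+dr/N_r.$$

The three distinct unit vectors $v_i^\perp$ are affinely independent, so these four forms are linearly independent. By the inverse function theorem, $(t_1,\dots,t_4)$ takes every value near zero.

For small $\eta>0$, put markers at $t=\eta,2\eta,\dots,k\eta$ on each segment. Take one probe for each crossing vector in $\{\eta/2,3\eta/2,\dots,(k-\frac12)\eta\}^4$. Then (a) holds. If two probes differ in $t_i$, some marker lies between their crossings, which gives (b). A small perturbation makes all positions and marker abscissae distinct, and preserves (a) and (b). ∎

Place $k^3$ clusters along the axis, so far apart that no probe's disc contains a point of another cluster. There are $\ell=4k^4$ markers. Give each a disc containing no other point.

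For $j=1,\dots,\ell$, put an anchor at $(0,-3^js)$ with radius $3^js$. For large $s$, the following hold.

- The disc of anchor $j$ contains every marker, in its outermost band. It contains the anchors $i<j$, no anchor $i>j$, and no probe.
- No probe's disc contains an anchor.
- Each anchor sees all markers within an angle smaller than $\omega$, in the order of their abscissae.

For $j<\ell$, orient anchor $j$ so that a boundary between two sectors passes between the $j$th and $(j+1)$th markers. Then any two markers lie in different cells of some anchor.

A disc contains at most $\max(2\ell,k^4+4k)=8k^4$ points. Probes of different clusters are exactly four hops apart.

### B. Logo Detection Performance

Identify the logo with its copy. Call $(z,z)$ a *base pair* if $z$ is an anchor or a marker. Divide the base pairs into $\ell+1$ *blocks*: one for each anchor, and one for all the markers. On base pairs, $W$ equals $1$ between blocks and $0$ within a block.

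Let $\Sigma$ be the set of probability vectors giving mass $1/(\ell+1)$ to each block. We claim that, for $K\in\Sigma$,

$$(WK)_a=\frac{\ell}{\ell+1}\ \text{ on base pairs},\qquad (WK)_a\le\frac{\ell-1}{\ell+1}\ \text{ elsewhere}. \tag{6}$$

The equality is immediate. For the inequality, note that no anchor or marker $z$ has a neighbor $x$ with both $x\in B(z)$ and $z\in B(x)$. Hence $W_{a,(z,z)}\le1$, and it suffices to find two blocks with no pair adjacent to $a$.

- A pair involving a probe or an isolated point misses all anchor blocks.
- A pair of distinct anchors misses their two blocks.
- A pair of an anchor and a marker misses that anchor's block and the marker block.
- A pair of distinct markers misses the marker block and the block of an anchor separating them.

This proves (6).

Let $U$ be the set of probability vectors within $L_1$-distance $1/(16(\ell+1))$ of $\Sigma$. Throughout $U$, every base entry of $WK$ exceeds every other entry by at least $1/(2(\ell+1))$. Moving mass from other pairs to a base pair keeps $K$ in $U$, and so strictly increases $W(K,K)$. For vectors supported on base pairs, $W(K,K)$ is one minus the sum of the squared block masses. Hence the maximizers of $W(K,K)$ on $U$ are exactly the elements of $\Sigma$.

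Let $K_\gamma$ minimize $E$ on $U$. The entropy is bounded, so $K_\gamma$ approaches $\Sigma$ as $\gamma\to\infty$. For large $\gamma$ it is therefore a local minimizer on the whole simplex, and a fixed point of (3). Its mass outside the base pairs is then at most $nm\,e^{-\gamma/(2(\ell+1))}$.

All pairs of the marker block have the same base neighbors, so their values of $h$ differ by $o(1)$. Thus $K_\gamma\to K^*$, where $K^*\in\Sigma$ is uniform on the marker block.

We show that each row of $WK^*$ has a strict maximum on the diagonal. For anchors and markers, this is (6). For a probe $x$,

$$(WK^*)_{x,y}=\frac{\#\{\text{markers }z\text{ in the cluster of }x:\ c(y,z)=c(x,z)\}}{\ell(\ell+1)}.$$

The numerator is $4k$ for $y=x$. It is smaller for other probes of the cluster by Lemma 1(b), and for anchors by Lemma 1(a). It vanishes for all remaining $y$.

By (3), $(K_\gamma)_{x,y}/(K_\gamma)_{x,x}\to0$ for all $y\ne x$. So (5) holds at every $(x,x)$ for large $\gamma$, which proves Proposition 3. ∎

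We do not claim that this local minimizer is global, or that recursion (3) reaches it.

### C. Comparison and Discussion

The stability assumption cannot be dropped: one step of the recursion can match far more points than any stable solution.

***Proposition 4:*** Let $q\ge3$ and $\Delta>q$. There is a logo of context size at most $\Delta$ with the following property. For identical descriptors, a test image consisting of a copy and any number of isolated points, and sufficiently large $\gamma$, one step of (3) from the uniform vector makes $\Omega(\Delta^{q-2})$ correct matches.

*Proof:* Put $s=\lfloor(\Delta-1)/q\rfloor$. At least $s^{q-2}/q$ vectors of $\{1,\dots,s\}^q$ share a Euclidean norm. For each such vector $v$, create a hub point with $v_i$ satellite points in its $i$th cell. Make the hub discs disjoint, and give each satellite a disc containing no other point.

For the uniform vector and a hub $x$, the value $h_{x,y}$ is $\gamma\langle v(x),v(y)\rangle/(nm)$ if $y$ is a hub, and zero otherwise. By Cauchy–Schwarz its only maximum is at $y=x$. So all hubs are matched correctly for large $\gamma$. ∎

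Geometry cannot be dropped either.

***Proposition 5:*** For infinitely many $\Delta$ there is a $\Delta$-regular graph on $n=\exp(\Omega(\sqrt\Delta))$ vertices, with adjacency matrix $\mathbf A$, such that the following holds. With $D=0$, a single cell $\mathbf P=\mathbf Q=\mathbf A$ and a suitable $\gamma$, a stable solution matches every vertex to itself.

*Proof:* See Appendix C. ∎

## V. Conclusion

At a stable solution, CDS resolves large ambiguities only within four hops. With uninformative descriptors in heavy clutter, it identifies $O(\Delta^{7/4})$ test points. Both bounds are attained for the $8\times8$ cell layout of [1], and no choice of context weight exceeds them. Two questions remain open: the exact capacity when $m<C_0\Delta^2$, and whether global minimizers or attracting fixed points obey a smaller exponent.

## Appendix A
## Proof of Proposition 1

***Lemma 2*** (standard; cf. [11])***:*** Suppose that finitely many closed discs have distinct centers, and that the interior of each contains at most $\Delta$ centers. Then any point $p$ lies in at most $6\Delta$ discs not centered at $p$.

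*Proof:* Divide the plane around $p$ into six half-open cones of angle $\pi/3$. Among the centers in one cone whose discs contain $p$, let $z$ be farthest from $p$. Every other such center $z'$ satisfies $|z-z'|<|z-p|$. Hence all of them lie in the interior of the disc of $z$. ∎

Consequently, context graphs have degree at most $7\Delta$, and each row of $W$ sums to at most $\Delta^2+(6\Delta)^2=37\Delta^2$.

***Lemma 3:*** There is an integer $M=M(N_a,N_r)\ge2^{16}$ with the following property. For any set $S$ of pairs and any probability vector $\pi$ on $S$, there are functions $f_1,\dots,f_M:S\to[0,1]$ such that $\sum_jf_j=1$, each $\pi(f_j)=1/M$, and each pair $a$ splits at most $M/16$ of them. Here $a$ *splits* $f_j$ if $a\to b$ holds for some, but not all, $b\in\operatorname{supp}f_j$.

*Proof:* Lift $b=(x',y')$ to $((x',|x'|^2),(y',|y'|^2))\in\mathbb R^3\times\mathbb R^3$. For fixed $a$, the relation $a\to b$ is determined through (1) by the signs of $2J$ nonconstant affine functions of the lift. Each depends on only one factor.

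Replace each such function $g$ by the two hyperplanes $g=\pm\eta$, with $\eta>0$ small. We obtain $4J$ hyperplanes for $a$, which avoid all lifted pairs and whose sides determine the relation. Let $\mu_b$ be the uniform probability on a small ball around the lift of $b$, avoiding the hyperplanes of every $a$. Put $\mu=\sum_b\pi_b\mu_b$.

By Hadwiger's theorem [14], any finite absolutely continuous measure on $\mathbb R^3$ can be cut into eight equal parts by three planes. Any further plane misses one of the eight open octants. Apply the theorem recursively to the marginals of $\mu$ restricted to the current regions, for $t$ levels in the first factor and then $t$ levels in the second.

This gives $M=64^t$ open convex regions $\Omega_j$ of equal measure. A hyperplane depending on one factor meets at most a fraction $(7/8)^t$ of them. Take the least $t$ with $4J(7/8)^t\le1/16$; then $M\ge2^{16}$. Set $f_j(b)=\mu_b(\Omega_j)$. If $a$ splits $f_j$, one of its hyperplanes meets $\Omega_j$. ∎

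Fix

$$L=16M,\qquad C_0=74e^{L+1},$$

and a stable solution $K$. Then $h=Wu$ and $u=\lambda G$ for some $\lambda>0$. Write $u(T)=\sum_{b\in T}u_b$, and let $\Gamma(T)$ be the set of pairs adjacent to a member of $T$.

Call a pair $a$ *amplified* if $G_a\ge C_0\Delta^2$. Since $h\ge0$, criterion (5) shows that every hard match is amplified. Since $D\ge0$ and $W\le2$, an amplified pair satisfies

$$h_a\ge L+1,\qquad u(\Gamma(a))\ge L/2. \tag{7}$$

***Lemma 4:*** If an amplified pair exists, there are disjoint sets $A,A'$ with $u(A),u(A')\ge2$ such that every member of $A$ is adjacent to every member of $A'$.

*Proof:* Disjointness will follow from $W_{aa}=0$. Let $a_0$ be amplified. If $37\Delta^2\lambda e^{L+1}\ge1$, then $u_{a_0}\ge2$, and we take $A=\{a_0\}$ and $A'=\Gamma(a_0)$.

Otherwise let $S=\{a:G_a\ge e^{L+1}\}$, which contains $a_0$. Pairs outside $S$ contribute less than $1$ to any $h_a$. Hence

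$$H_a:=\sum_{b\in S}W_{ab}u_b\ge L\qquad(a\in S).$$

Put $V=\sum_{a\in S}u_aH_a$ and $\pi_a=u_aH_a/V$. For functions on $S$, define

$$F(f,g)=\frac1V\sum_{a,b\in S}W_{ab}u_au_bf(a)g(b).$$

Relative to $L^2(\pi)$, this symmetric form has the constant function as an eigenvector with eigenvalue $1$. If $\sum_{a\in S}u_af(a)=0$, then (4) applied to $uf$ gives $F(f,f)\le\pi(f^2)/L$. So at most one eigenvalue exceeds $1/L$, and for all $f$,

$$F(f,f)\le\pi(f)^2+\pi(f^2)/L.$$

For nonzero $f,g:S\to[0,1]$, apply this to $f/\pi(f)+g/\pi(g)$ and discard the nonnegative terms $F(f,f)$ and $F(g,g)$. We obtain

$$F(f,g)\le2\pi(f)\pi(g)+2/L, \tag{8}$$

which is trivial if $f$ or $g$ vanishes.

Take $f_1,\dots,f_M$ from Lemma 3. Let $A_j$ consist of the $a\in S$ with $a\to b$ for some $b\in\operatorname{supp}f_j$. Let $A_j^*$ consist of those with $a\to b$ for all such $b$. By (8),

$$\frac12=\frac1V\sum_{a,b\in S:\,a\to b}u_au_b\le\sum_jF(\mathbb 1_{A_j},f_j)\le\frac2M\sum_j\pi(A_j)+\frac18.$$

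Thus $\pi(A_j)$ averages at least $3/16$. By Lemma 3, $\pi(A_j\setminus A_j^*)$ averages at most $1/16$. Hence some $j$ has $\pi(A_j^*)\ge1/8$. Take $A=A_j^*$ and $A'=\operatorname{supp}f_j$, so that $\pi(A')\ge1/M$.

Finally, $H_a\le2u(S)$ and $V\ge Lu(S)$ imply $u(T)\ge L\pi(T)/2$ for every $T\subseteq S$. So $u(A)\ge M$ and $u(A')\ge8$. ∎

Assume from now on that an amplified pair exists; otherwise there is no hard match. For nonempty $T$, let $\sigma_T=u\mathbb 1_T/u(T)$, so that $\|\sigma_T\|^2=1/u(T)$. Put $\nu=(\sigma_A+\sigma_{A'})/2$. Then $W(\nu,\nu)\ge1/2$ and $\|\nu\|^2\le1/4$.

Apply (4) to $\sigma_T-\nu$. Both vectors are nonnegative, so $\frac12-2W(\sigma_T,\nu)\le\frac1{u(T)}+\frac14$. That is,

$$W(\sigma_T,\nu)\ge\frac18-\frac1{2u(T)}. \tag{9}$$

***Lemma 5:*** The *core* $\mathcal C=\{b:(W\nu)_b\ge1/16\}$ involves at most $224\Delta$ points of each image. The pairs outside $\mathcal C$ contribute less than $16$ to any $h_a$.

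*Proof:* If $(x,y)\in\mathcal C$, then $\nu$ gives mass at least $1/32$ to the pairs whose logo point is a neighbor of $x$. Summed over all $x$, these masses total at most $7\Delta$. So at most $224\Delta$ logo points occur, and likewise for test points.

If the complement $T$ of $\mathcal C$ is nonempty, then $W(\sigma_T,\nu)<1/16$. By (9), $u(T)<8$. Since $W\le2$, the second claim follows. ∎

*Proof of (ii).* By (7) and Lemma 5, every amplified pair is adjacent to the core. Its logo point is therefore among at most $7\Delta\cdot224\Delta=1568\Delta^2$ points.

*Proof of (i).* A path of adjacent pairs projects to a walk in each context graph. It thus suffices to show that any two amplified pairs $a,a'$ are joined by such a path of length at most four. Suppose not, and put $T=\Gamma(a)$ and $T'=\Gamma(a')$. Then no member of $T$ is adjacent to a member of $T'$, and $\Gamma(T)\cap\Gamma(T')=\emptyset$.

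By (7) and (9), $W(\sigma_T,\nu)\ge1/16$, and hence $\nu(\Gamma(T))\ge1/32$. Let $\nu_T$ be $\nu$ conditioned on $\Gamma(T)$. Then

$$W(\sigma_T,\nu_T)\ge1/16,\qquad\|\nu_T\|^2\le256,\qquad\|\sigma_T\|^2\le2/L,$$

and the same holds for $T'$. Moreover,

$$W(\sigma_T,\sigma_{T'})=W(\sigma_T,\nu_{T'})=W(\sigma_{T'},\nu_T)=0.$$

For $t>0$, the zero-sum vector $\xi=\sigma_T-\sigma_{T'}+t(\nu_T-\nu_{T'})$ therefore satisfies

$$W(\xi,\xi)\ge t/4-4t^2,\qquad\|\xi\|^2\le8/L+1024t^2.$$

With $t=2^{-14}$ and $L\ge2^{20}$, this contradicts (4). ∎

## Appendix B
## Proof of Proposition 2

We use three known facts.

**(F1) Separators [11].** If no point lies in more than $\kappa$ of $N$ discs, one can delete $O(\sqrt{\kappa N})$ discs and divide the rest into two families of size at most $3N/4$, with no disc of one family meeting a disc of the other.

Apply this recursively to families larger than $c\kappa$, charging each deletion equally to the members of the family being split. The charges to one disc are bounded by a geometric series with sum $O(c^{-1/2})$. So deleting at most $N/14$ discs leaves groups of size $O(\kappa)$, with discs of different groups disjoint.

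**(F2) Sign patterns [15].** Any $s\ge1$ real polynomials of bounded degree in four variables take $O(s^4)$ sign patterns in $\{-,0,+\}^s$.

**(F3) Planarity.** Given $N$ closed discs, join two when some witness point lies in those two and in no other. The resulting graph has at most $3N$ edges.

To see this, enlarge the discs slightly and put centers and witnesses in general position. Draw each edge as two segments from the centers to its witness. Suppose that segments $zw$ and $z'w'$, from edges with no common vertex, meet. Then

$$|z-w'|+|z'-w|\le|z-w|+|z'-w'|\le r(z)+r(z').$$

This is impossible, since $w'$ is outside the disc of $z$ and $w$ is outside that of $z'$. By the Hanani–Tutte theorem [16], a graph drawn without crossings between independent edges is planar.

Given $Y_0\subseteq\mathcal S_Y$, define the *signature* of a test point $y$ as $(c(y,y'),c(y',y))_{y'\in Y_0}$.

***Lemma 6:*** If the context size is at most $\Delta$ and $|Y_0|\le224\Delta$, then the points of $\mathcal S_Y$ have $O(\Delta^{7/4})$ distinct signatures.

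*Proof:* Choose one representative for each of the $N$ signatures. There are at most $1568\Delta^2$ ordered pairs of neighbors $(y,y')$ with $y'\in Y_0$, and every nonzero signature requires one. Hence $N\le3136\Delta^2$, and

$$k:=\lceil3136\Delta^2/N\rceil=\Theta(\Delta^2/N).$$

Let $Z$ be the set of representatives with at most $k$ neighbors in $Y_0$. Then $|Z|\ge N/2$, and we may assume $|Z|>\Delta$. We shall find at least $\Delta/4$ points of $Z$ that have only $O(k)$ neighbors in $Y_0$ altogether.

*Step 1: disjoint discs containing many points.* For $z\in Z$, let $Q_z$ be the smallest closed disc centered at $z$ that contains at least $\Delta+1$ points of $Z$. Then $B(z)\subseteq Q_z$. Draw arrows from $z$ to exactly $\Delta$ other points of $Z\cap Q_z$. By Lemma 2, each point receives at most $6\Delta$ arrows, and no point of the plane lies in more than $7\Delta$ of these discs.

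By (F1), deleting at most $|Z|/14$ points leaves groups of size $O(\Delta)$, with the discs $Q_z$ of different groups disjoint. Each deleted point destroys at most $7\Delta$ arrows, so at least $\Delta|Z|/2$ arrows survive. Consequently, at least $|Z|/4$ points keep at least $\Delta/4$ outgoing arrows.

Choose one such point in each group that has one. This gives $z_1,\dots,z_g$ with $g=\Omega(N/\Delta)$ and pairwise disjoint discs $Q_{z_i}$. Let $Z_i$ be the set of surviving points in $Q_{z_i}$. Then $|Z_i|\ge\Delta/4$, and $Z_i$ lies in the group of $z_i$.

*Step 2: outgoing neighbors.* Let $O_i=Y_0\cap\bigcup_{y\in Z_i}B(y)$. Since $B(y)\subseteq Q_y$, these sets are disjoint. Hence $\sum_i|O_i|\le|Y_0|$.

*Step 3: incoming neighbors.* Let $I_i=\{y'\in Y_0:B(y')\cap Z_i\ne\emptyset\}$. For each $y'\in I_i$, fix a witness in $B(y')\cap Z_i$. It lies in at most $k$ other context discs of points of $Y_0$.

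Sample the context discs of $Y_0$ independently with probability $1/(2k)$. With probability at least $1/(4k)$, the disc $B(y')$ is sampled and no other sampled disc contains the witness. Apply (F3) to the sample together with $Q_{z_1},\dots,Q_{z_g}$, and take expectations:

$$\frac1{4k}\sum_i|I_i|\le3\Big(g+\frac{|Y_0|}{2k}\Big).$$

*Step 4: counting.* By Steps 2 and 3, some $i$ satisfies

$$|O_i\cup I_i|\le12k+7|Y_0|/g=O(k).$$

The signatures of the points of $Z_i$ are distinct and vanish outside $O_i\cup I_i$. After rotating the axes if necessary, every orientation vector is a positive multiple of $(1-t^2,2t)$ for some real $t$. By (1), these signatures are then determined by the signs of $O(k)$ polynomials of degree at most three in four variables: the two coordinates of $y$, its radius, and $t$.

By (F2), $\Delta/4\le O(k^4)=O(\Delta^8/N^4)$. Therefore $N=O(\Delta^{7/4})$. ∎

*Proof of Proposition 2.* Subtracting a constant from $D$ does not change the stable solutions, so assume $\min D=0$. Every pair then has ambiguity at least $(m-1)e^{-R}\ge C_0\Delta^2$. If there is a match, it is hard and thus amplified, so Lemma 5 applies.

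Let $Y_0$ be the set of test points occurring in the core. If $y$ and $y'$ have the same signature, then $W_{(x,y),b}=W_{(x,y'),b}$ for all $x$ and all $b\in\mathcal C$. By Lemma 5,

$$K_{x,y'}\ge e^{-R-16}K_{x,y}.$$

If $(x,y)$ is a match, (5) now shows that at most $1+e^{R+16}$ test points share the signature of $y$. Multiplying by the bound of Lemma 6 completes the proof. ∎

## Appendix C
## Proof of Proposition 5

Take a large prime $p\equiv1\pmod4$. By the prime number theorem in progressions, there is a prime $p'\equiv1\pmod4$ with $\sqrt p/200\le\log p'\le\sqrt p/100$. Lubotzky, Phillips and Sarnak [17] construct a connected Cayley graph of degree $\Delta=p+1$ on $n$ vertices, where $p'^3/3\le n\le p'^3$. Its second-largest eigenvalue is at most $2\sqrt p$, and its girth is at least $2\log_pp'\ge5$. Here $W=2\mathbf A\otimes\mathbf A$.

Set $\Lambda=12\log n$, $\gamma=\Lambda n/(2\Delta)$ and $\delta=n^{-3}$. Consider the compact convex set of probability matrices that are invariant under simultaneous translation of both indices and have off-diagonal mass at most $\delta$.

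On this set, all diagonal entries of $h$ are equal and at least $\Lambda(1-\delta)$. Two distinct vertices have at most one common neighbor, so the other entries are at most $\Lambda/\Delta+2\gamma\delta$. For large $p$ the gap exceeds $\Lambda/3$. After one step of (3), the off-diagonal mass is therefore at most $ne^{-\Lambda/3}=\delta$. Brouwer's theorem gives a fixed point in the set. Since $(1-\delta)/n>\delta$, it matches every vertex to itself.

To check (4), split a zero-sum vector $\xi$ into its diagonal part $\xi_1$ and its off-diagonal part $\xi_2$. The definition of $\|\cdot\|$ and Cauchy–Schwarz give

$$|\xi_1|_2^2\le\frac\gamma n\|\xi\|^2,\qquad|\xi_1|_1\le\sqrt\gamma\,\|\xi\|,\qquad\Big|\sum_a(\xi_1)_a\Big|\le|\xi_2|_1\le\sqrt{\gamma\delta}\,\|\xi\|.$$

The restriction of $W$ to diagonal pairs is $2\mathbf A$. Hence

$$W(\xi,\xi)\le\Big(\frac{4\sqrt p\,\gamma}n+\frac{2\Delta\gamma\delta}n+4\gamma\sqrt\delta+2\gamma\delta\Big)\|\xi\|^2.$$

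The first term in parentheses is at most $24\log n/\sqrt p\le0.72$, and the others tend to zero. So the fixed point is stable for large $p$. ∎
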